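# Limits of Batch Peptide Design under Bayesian Naïve Bayes: Hardness of Beating 1 − 1/e with Two Criteria, and a 1/M Example for the POOL Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The POOL method selects $M$ peptides to maximize the probability that at least one is a hit. Its exact greedy rule attains $1-1/e$ of the optimum. We show that the independence assumptions of its prediction model do not permit a better constant. With two independent criteria, two letters, every sequence of a given length allowed, and the priors part of the input, no polynomial-time algorithm attains $1-1/e+\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$. We also show that the two implementations of POOL do not inherit the greedy guarantee. For long sequences, both can fall arbitrarily close to $1/M$ of the optimum, even with one criterion and uniform Dirichlet priors updated by training data.

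**Contents.** 1 Batch Selection under Bayesian Naïve Bayes · 2 The Greedy Guarantee Is Optimal for Two Criteria · 3 How Imagined Misses Fail to Diversify · 4 Scope of the Results

## 1 Batch Selection under Bayesian Naïve Bayes

### 1.1 Problem Formulation

We use the setting of Peptide Optimization with Optimal Learning (POOL) [13, 14]. A peptide is described by a sequence $x\in\{0,1\}^L$, whose letters stand for two classes of amino acids. Every sequence is allowed, and every peptide has fitness above the benchmark.

A *batch* $S$ is a list of at most $2^L$ sequences. A sequence may be repeated, because different peptides can have the same classes. Our results also hold when repeats are forbidden. The probability-of-improvement and its optimum are

$$\mathrm{PI}(S)=\mathbb P(S\text{ contains a hit}),\qquad \mathrm{OPT}_M=\max_{|S|\le M}\mathrm{PI}(S).$$

Theorem 1 of [13] uses submodularity to show that exact greedy selection attains $(1-1/e)\,\mathrm{OPT}_M$. The same argument, due to Nemhauser, Wolsey and Fisher [10], gives $(1-e^{-J/M})\,\mathrm{OPT}_M$ after $J$ steps.

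For an arbitrary joint law of the labels, the problem contains maximum coverage, so Feige's theorem [6] rules out a better constant. Such direct encodings give hardness for vaccine design [4] and for general solution portfolios [5]. They rely on the freedom to choose the candidates or their correlations. Recent hardness for single-point acquisition on the cube likewise encodes a graph in a correlated posterior [15].

POOL's model has an unrestricted search space and independent parameters at different positions, so one might hope to do better. Sect. 2 shows that with two criteria one cannot. Sect. 3 examines the algorithms that [13] uses in place of exact greedy selection.

### 1.2 Prediction Model

A *criterion* consists of class prior odds $\rho>0$ and independent Dirichlet vectors $\theta_{y,j}$ on $\{0,1\}$, for $y\in\{0,1\}$ and $j=1,\dots,L$. As in equation (2) of [13], a peptide with sequence $x$ satisfies the criterion with probability $\sigma(s(x))$, where

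$$s(x)=\ln\rho+\sum_{j=1}^L\ln\frac{\theta_{1,j}(x_j)}{\theta_{0,j}(x_j)},\qquad \sigma(s)=\frac1{1+e^{-s}}.$$

Given the parameters, the labels of the entries of a batch are independent.

Sect. 1.5 of [13] gives each activity its own model. Accordingly, a *two-criterion model* consists of two independent criteria, and a hit must satisfy both. Exchanging the classes negates a criterion, so this includes the search for a substrate of one enzyme that is not a substrate of another. An algorithm receives $M$, the class priors and the Dirichlet parameters, as rationals in binary.

## 2 The Greedy Guarantee Is Optimal for Two Criteria

Sect. 2.1 states the result. Sect. 2.2 recalls a hard coverage problem, and Sect. 2.3 converts it to a problem about prefixes of two strings. Sect. 2.4 simulates that problem with Dirichlet priors, and Sect. 2.5 completes the proof.

### 2.1 The Hardness Result

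**Theorem 1.** For every $\varepsilon\in(0,1)$ there are a constant $c_\varepsilon>0$ and a randomized polynomial-time algorithm with the following property. It maps a 3SAT formula to a two-criterion model, a batch size $M\le L$ and a number $p\ge c_\varepsilon$, such that:

- If the formula is satisfiable, some batch of at most $M$ distinct sequences has $\mathrm{PI}\ge(1-\varepsilon)p$.
- Otherwise, with probability at least $0.99$, every batch $S$ satisfies
$$\mathrm{PI}(S)\le\big(1-e^{-|S|/M}+\varepsilon\big)\,p.$$

The second bound matches the greedy guarantee at every batch size simultaneously.

**Corollary 1.** Suppose $\mathrm{NP}\ne\mathrm{RP}$, and fix $t\ge1$ and $\varepsilon>0$. No bounded-error polynomial-time algorithm finds, for every two-criterion model, a batch of at most $tM$ peptides with $\mathrm{PI}\ge(1-e^{-t}+\varepsilon)\,\mathrm{OPT}_M$. Moreover, for some absolute constant $c>0$, none finds a batch of at most $M$ peptides with $\mathrm{PI}\ge \mathrm{OPT}_M-c$.

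### 2.2 Coverage with Bounded Degrees

The first lemma is a form of the hardness results in [6, 7]. We include the standard argument to obtain exactly the version we need.

**Lemma 1.** For every $\varepsilon>0$ there are a constant $D\ge2$ and a polynomial-time reduction from 3SAT that outputs an integer $\kappa$ and a family of nonempty subsets of an $N$-element universe. Each set has at most $D$ elements, and each element lies in at most $D$ sets.

- If the formula is satisfiable, $\kappa$ of the sets cover the universe.
- Otherwise, for every $J$, any $J$ sets cover at most $(1-e^{-J/\kappa}+\varepsilon)N$ elements.

The number $N$ can be made larger than any prescribed constant.

*Proof.* We use the PCP theorem [1] and parallel repetition [12] in the following form (see [6]). For every $\delta>0$, 3SAT reduces to labeling a biregular bipartite graph whose degrees and label sets have sizes bounded in terms of $\delta$. Each edge carries a projection from left labels to right labels, and is satisfied when its left label projects to its right label. For a satisfiable formula, all edges can be satisfied. Otherwise at most a $\delta$ fraction can. Taking disjoint copies makes the graph as large as we wish.

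Fix an integer $r\ge2$. A *test* is a right vertex together with an ordered tuple $(a_1,\dots,a_r)$ of its neighbors, with repeats allowed. An element is a test together with a map $\omega$ from right labels to $\{1,\dots,r\}$. There is one set for each left vertex $a$ and label $\ell$. It contains an element if, for some $i$, we have $a_i=a$ and $\omega$ sends the projection of $\ell$ to $i$. Sizes and frequencies are bounded. Let $\kappa$ be the number of left vertices. A satisfying labeling then gives a cover by $\kappa$ sets.

Now suppose the formula is unsatisfiable. A choice of $J$ sets gives each left vertex a list of labels. For a random test, let $\lambda$ be the total size of its $r$ lists, so that $\mathbb E\lambda=rJ/\kappa$. Say that the test *collides* if labels from the lists at two different indices have the same projection. Without a collision, at least a fraction $(1-1/r)^\lambda$ of the test's elements is uncovered.

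For any $C$, the probability of a collision with $\lambda\le C$ is at most $r^2C^2\delta$. To see this, label each left vertex at random from its list. Independently, give each right vertex the projection of a random label from the list of a random neighbor. Use arbitrary labels when a list is empty. For fixed $i\ne i'$, the expected fraction of satisfied edges is at least $C^{-2}$ times the probability that lists $i,i'$ collide and both have size at most $C$.

By Jensen's inequality, the uncovered fraction is at least

$$(1-1/r)^{rJ/\kappa}-(1-1/r)^C-r^2C^2\delta .$$

As $r\to\infty$, $(1-1/r)^{rt}\to e^{-t}$ uniformly in $t\ge0$. Choose $r$, then $C$, then $\delta$. $\square$

### 2.3 Covering Pairs of Prefixes

Let $\Sigma$ be an alphabet of size $Q$, and consider an indexed list of pairs $(\alpha,\beta)\in\Sigma^h\times\Sigma^h$. For a sublist $I$, let $N_{a,b}(I)$ be the number of distinct prefix pairs $(\alpha_1\cdots\alpha_a,\ \beta_1\cdots\beta_b)$ in $I$. Define

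$$C(I)=\sum_{a=1}^hN_{a,\,h+1-a}(I).$$

Prefix pairs correspond to $Q$-adic rectangles in the unit square; see [2] for related work on geometric coverage. Our proof exposes randomness one digit at a time and takes a union bound over all sublists. That device comes from the work on rectangles of Chen, Pach, Szegedy and Tardos [3] and Pach and Tardos [11]. Here the random structure must also carry a given set system.

**Lemma 2.** For every $\varepsilon\in(0,1)$ there are constants $h,D\ge2$ and a randomized polynomial-time reduction from 3SAT with the following output: a power of two $Q$, a list of at most $DQ^{h+1}$ pairs, an integer $M$ at most the length of the list, and an integer $\Gamma\ge Q^{h+1}/2$.

- If the formula is satisfiable, some sublist of size $M$ has $C(I)\ge\Gamma$.
- Otherwise, with probability at least $0.99$, every sublist has $C(I)\le(1-e^{-|I|/M}+2\varepsilon)\Gamma$.

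The number $Q$ is polynomially bounded and can be made larger than any prescribed constant.

*Proof.* **Construction.** Take the set system of Lemma 1. It has $m\le DN$ sets. Color its elements greedily with $k=D^2$ colors, so that no set contains two elements of one color. Let $q$ be the power of two with $N<q\le2N$, and identify the elements with distinct nonzero members of $\mathbb F_q$.

Let $h=Tk+1$, for a constant $T$ chosen below. Give each *level* $a\in\{1,\dots,h\}$ the color $a\bmod k$. For a set $F$, let $v_a(F)$ be its element of that color, or $0$ if it has none. Put

$$\Sigma=\mathbb F_q^2,\quad Q=q^2,\quad P=q^{2h+1},\quad M=\kappa P,\quad \Gamma=TNP.$$

For $x,y\in\Sigma$, let $\varphi(x,y)=x_1y_1+x_2+y_2$. Define

$$X_a(v)=\{w\in\Sigma^{h+1}:\varphi(w_a,w_{a+1})=v\}.$$

For each $a$, these sets partition $\Sigma^{h+1}$ into $q$ parts of size $P$. An *$a$-line* is the set of words obtained by fixing every coordinate except $w_a$. It meets each $X_{a-1}(v)$ and each $X_a(v)$ in exactly $q$ words.

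For every set $F$, every $a=2,\dots,h$ and every $a$-line $\ell$, choose independently a uniform bijection

$$\ell\cap X_{a-1}(v_{a-1}(F))\longrightarrow \ell\cap X_a(v_a(F)).$$

We call these choices *step $a$*. From each $w^1\in X_1(v_1(F))$, the bijections trace an *$F$-path* $w^1,\dots,w^h$. At level $a$, the $F$-paths visit each word of $X_a(v_a(F))$ once.

Step $a$ changes only coordinate $a$. Each path therefore determines a pair $(\alpha,\beta)$ with

$$w^a=(\alpha_1,\dots,\alpha_a,\beta_{h+1-a},\dots,\beta_1)\qquad(a=1,\dots,h).$$

The list consists of these $mP\le DQ^{h+1}$ pairs, indexed by $(F,w^1)$. The number $C_a=N_{a,h+1-a}(I)$ counts the words visited at level $a$ by the paths in $I$. Also $\Gamma\ge qP/2=Q^{h+1}/2$.

**Satisfiable case.** Take all paths of $\kappa$ covering sets. At level $a$ they visit all of $X_a(u)$, for every element $u$ of that level's color. Each color occurs $T$ times among levels $2,\dots,h$, so $C(I)\ge\Gamma$.

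**Conditional expectations.** For the rest of the proof, the formula is unsatisfiable. Fix an index set $I$ before drawing the bijections, and call its paths *selected*. Norms and expectations in $w$ refer to the uniform probability measure on $\Sigma^{h+1}$.

For $a=2,\dots,h+1$, let $\mu_{F,a}(w)$ be $1/q$ times the number of selected $F$-paths whose word at level $a-1$ lies on the $a$-line through $w$. This function takes values in $[0,1]$, does not depend on $w_a$, and is determined by the steps before $a$. There are $q^{2h}$ lines in each direction, so

$$\mathbb E_w\sum_F\mu_{F,a}(w)=|I|/P. \tag{1}$$

Fix $2\le a\le h$ and condition on the steps before $a$. A word $w\in X_a(v_a(F))$ is visited at level $a$ by a selected $F$-path with probability $\mu_{F,a}(w)$. These events are independent across different sets and different $a$-lines.

For a vector $z=(z_F)$ in $[0,1]^m$, let

$$\Psi_a(z)=\sum_{u\text{ of color }a\bmod k}\Big(1-\prod_{F\ni u}(1-z_F)\Big).$$

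Write $\mu_a=(\mu_{F,a})_F$. Since $\mu_a$ is constant on $a$-lines, its distribution on any $X_a(u)$ equals its distribution on $\Sigma^{h+1}$. Bounding the contribution of $X_a(0)$ by $P$ gives

$$\mathbb E[C_a\mid\text{past}]\le P+P\,\mathbb E_w\Psi_a(\mu_a(w)). \tag{2}$$

Next, let $\bar\mu_{F,a}$ be the average of $\mu_{F,a}$ over coordinate $a+1$, and let $\delta_{F,a}=\|\mu_{F,a+1}-\bar\mu_{F,a}\|_1$. We claim that

$$\mathbb E[\delta_{F,a}\mid\text{past}]\le q^{-1/2}. \tag{3}$$

Fix all coordinates except $a$ and $a+1$, so that $\mu_{F,a}$ becomes a function $f(w_{a+1})$. Given $w_a=(x_1,x_2)$, the value $\mu_{F,a+1}$ is an average of $q$ indicators from different $a$-lines. Its variance is at most $1/(4q)$, and its mean is

$$\frac1q\sum_{t\in\mathbb F_q}f\big(t,\ v_a(F)-x_2-x_1t\big).$$

For uniform $(x_1,x_2)$, the second arguments are uniform and pairwise independent. This mean therefore has expectation $\bar\mu_{F,a}$ and variance at most $1/(4q)$. Adding the variances and applying Cauchy–Schwarz proves (3).

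**All sublists at once.** Let $Z_a$ be either $C_a$ or $P\sum_F\delta_{F,a}$. Swapping two images in one bijection of step $a$ moves at most one selected word. This changes $C_a$ by at most $1$. It changes $\mu_{F,a+1}$ by at most $1/q$ on two lines, and hence changes $\delta_{F,a}$ by at most $2/P$. In both cases $Z_a$ changes by at most $2$.

Expose the $mP$ images of step $a$ one at a time. The conditional laws for two values of the next image can be coupled by one swap. The Doob martingale of $Z_a$ thus has increments of absolute value at most $2$. Concatenating these martingales over $a=2,\dots,h$ and applying Azuma's inequality gives, for $\eta\in(0,1)$,

$$\mathbb P\Big(\sum_{a=2}^h\big(Z_a-\mathbb E[Z_a\mid\text{past}]\big)>\eta(h-1)mP\Big)\le e^{-\eta^2(h-1)mP/8}.$$

Require $h-1\ge8\eta^{-2}$ and $q\ge\eta^{-2}$. There are $2^{mP}$ index sets. Except with probability $2(2/e)^{mP}\le0.01$, all of them satisfy

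$$\sum_{a=2}^hC_a\le P\sum_{a=2}^h\big(1+\mathbb E_w\Psi_a(\mu_a)+\eta m\big),\qquad \operatorname*{avg}_{F,a}\delta_{F,a}\le2\eta. \tag{4}$$

Here and below, averages run over all $F$ and $a=2,\dots,h$. We assume (4) from now on.

**The densities change slowly.** Averaging is an orthogonal projection, and all our functions take values in $[0,1]$. Hence

$$\|\mu_{F,a+1}\|_2^2\le\|\bar\mu_{F,a}\|_2^2+2\delta_{F,a}=\|\mu_{F,a}\|_2^2-\|\mu_{F,a}-\bar\mu_{F,a}\|_2^2+2\delta_{F,a}.$$

Summing over $a$ shows that the average of $\|\mu_{F,a}-\bar\mu_{F,a}\|_2^2$ is at most $1/(h-1)+4\eta\le5\eta$. Therefore

$$\operatorname*{avg}_{F,a}\|\mu_{F,a+1}-\mu_{F,a}\|_1\le2\eta+\sqrt{5\eta}\le5\sqrt\eta. \tag{5}$$

**Returning to the set system.** Divide levels $2,\dots,h$ into $T$ consecutive blocks of $k$ levels. In each block, replace every $\mu_a$ in (4) by $\mu_{a_0}$, where $a_0$ is the block's first level. Each $\Psi_a$ is $1$-Lipschitz in $\ell_1$, because a set has at most one element of each color. By (5), the replacements change $\sum_a\mathbb E_w\Psi_a(\mu_a)$ by at most $5k^2Tm\sqrt\eta$ in total.

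After the replacement, the sum over a block is the expected coverage of a random subfamily: draw $w$, and include each $F$ independently with probability $\mu_{F,a_0}(w)$. By (1), its expected size is $|I|/P$. Lemma 1 and concavity bound its expected coverage by $(1-e^{-|I|/M}+\varepsilon)N$.

Finally, $C_1\le qP\le2NP$. Using $m\le DN$, we obtain

$$\frac{C(I)}\Gamma\le1-e^{-|I|/M}+\varepsilon+5k^2D\sqrt\eta+kD\eta+\frac2T+\frac kN.$$

Choose $\eta$ small, then $T$ large, then $N$ large. This meets the requirements on $h$ and $q$ and makes the last four terms sum to at most $\varepsilon$. $\square$

### 2.4 Simulating Prefixes with Dirichlet Priors

We now make each criterion test whether a peptide matches a random prefix of a hidden string. The two criteria also impose opposite linear inequalities, which together confine the hits to a prescribed list.

**Proposition 1.** Fix $h\ge2$ and a positive rational probability vector $(\pi_1,\dots,\pi_h)$. Suppose we are given a power of two $Q\ge 2$, a list of $n\ge1$ pairs in $\Sigma^h\times\Sigma^h$, and $\gamma\in(0,1)$. In time polynomial in $n$, $Q$ and $1/\gamma$, one can construct a two-criterion model with $L\ge n$ and distinct sequences $x^1,\dots,x^n$ such that every batch $S$ satisfies

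$$|\mathrm{PI}(S)-V(I)|\le\gamma,\qquad\text{where }\ I=\{i:x^i\in S\},\quad V(I)=\sum_{a,b=1}^h\pi_a\pi_b\frac{N_{a,b}(I)}{Q^{a+b}}.$$

The proof uses Dirichlet vectors of two kinds.

**Lemma 3.** Let $R\ge8$, and let $\theta$ be a Dirichlet vector on $\{0,1\}$.

(a) If both parameters are at least $R$, then with probability at least $1-18/R$ both coordinates are within a factor $2$ of their means.

(b) Suppose the parameters are $(p_0R^{-6i},p_1R^{-6i})$, where $i\ge1$, $p_0+p_1=1$ and $p_0,p_1\ge1/R$. Then $\theta$ can be coupled with a letter $\xi$ of law $(p_0,p_1)$ so that, with probability at least $1-8/R$,

$$\theta(\xi)\ge\tfrac12,\qquad R^{6i-2}\le-\log_2\theta(1-\xi)\le R^{6i+3}.$$

We call the first kind *concentrated*. We call the second a *lottery of rank $i$* with *winner* $\xi$.

*Proof.* Write $\theta(k)=G_k/(G_0+G_1)$ with independent Gamma variables. In (a), Chebyshev's inequality puts each $G_k/\mathbb EG_k$ in $[2/3,4/3]$, except with probability $9/R$.

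For (b), let $\tau=R^{-6i}$. A standard identity gives $G_k=H_ke^{-E_k}$, where $H_k\sim\mathrm{Gamma}(1+p_k\tau)$, $E_k$ is exponential with rate $p_k\tau$, and all four variables are independent. Let $\xi$ index the smaller $E_k$. It has the stated law.

Given $\xi$, the gap $|E_0-E_1|$ is exponential with rate in $[\tau/R,\tau]$. It therefore lies in $[R^{6i-1},R^{6i+2}]$ except with probability $2/R$. Each $H_k$ stochastically dominates a unit exponential and has mean at most $2$, so it lies in $[1/R,R]$ except with probability $3/R$. On these events, $\ln(\theta(\xi)/\theta(1-\xi))$ differs from the gap by at most $2\ln R$. Both conclusions follow. $\square$

*Proof of Proposition 1.* **Positions.** There are three types:

- $n$ *selector* positions, with letters $x_1,\dots,x_n$;
- $2h\log_2Q$ *code* positions, which spell a pair $(\alpha,\beta)$ in binary;
- $h-1$ *stop* positions for each criterion.

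Read the code positions as an integer $\mathrm{code}(x)\in[0,Q^{2h})$, and let $\mathrm{code}_i$ be the integer for the $i$th listed pair. Define the affine function

$$g(x)=\Big[\mathrm{code}(x)-\sum_{i=1}^n\mathrm{code}_i\,x_i\Big]+(n+1)Q^{2h}\Big[\sum_{i=1}^nx_i+2\sum_{j\text{ stop}}x_j-1\Big].$$

Write $g_j$ for its integer coefficient at position $j$. The first bracket has absolute value less than $(n+1)Q^{2h}$, so $g(x)=0$ exactly when both brackets vanish. Thus $g$ has exactly $n$ zeros $x^1,\dots,x^n$. The sequence $x^i$ selects only $i$, spells the $i$th pair, and has letter $0$ at every stop position.

**Priors.** Let $R=\lceil\max(200L/\gamma,\ 1/\min_a\pi_a)\rceil$ and $G=R^{12h}$. We describe the first criterion.

At each position, one vector is the *weight vector*. It is $\theta_{1,j}$ at this criterion's stop positions and $\theta_{0,j}$ elsewhere. Give it the parameters $R$ and $R\,2^{G|g_j|}$. Order them so that, at the vector's mean, changing $x_j$ from $0$ to $1$ multiplies its factor in the odds by $2^{Gg_j}$.

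The other vector at each position is chosen as follows.

- At each bit of $\alpha_a$, the vector $\theta_{1,j}$ is a lottery of rank $2(h-a)+1$ with $p_0=p_1=1/2$.
- At this criterion's $a$th stop position, $\theta_{0,j}$ is a lottery of rank $2(h-a)$ with $p_1=\pi_a/(\pi_a+\dots+\pi_h)$.
- Everywhere else, $\theta_{1,j}$ has parameters $(R,R)$.

Choose $\rho$ so that $\rho$ times all the concentrated factors, evaluated at their means, equals $2^{Gg(x)+R^2}$. Matching at $x=0^L$ suffices.

The second criterion is built in the same way from $\beta$, its own stop positions, and $-g$. All exponents are polynomially bounded, so all parameters have polynomially many bits.

**Labels.** With probability at least $1-72L/R$, the conclusions of Lemma 3 hold for all $4L$ vectors. The first score then satisfies

$$\frac{s(x)}{\ln2}=Gg(x)+R^2-\sum\text{penalties}+\sum\text{bonuses}+\text{error},\qquad|\text{error}|\le2L,$$

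simultaneously for all $x$. A penalty occurs at each bit of $\alpha$ where $x$ does not carry the winner. A bonus occurs at each of this criterion's stop positions where $x$ does not carry the winner. A term of rank $i$ has size in $[R^{6i-2},R^{6i+3}]$.

All lottery terms together have size at most $LR^{12h-3}$. Hence, if $g(x)\ne0$, one of the two criteria has odds at most $2^{-R}$.

Suppose now that $g(x)=0$. Terms of equal rank have equal signs. One term of rank $i$ exceeds all terms of lower rank, the offset $R^2$ and the error together by at least

$$R^{6i-2}-LR^{6i-3}-R^2-2L\ge R.$$

So the highest rank present decides the sign of the score. If no lottery term is present, the odds are at least $2^R$.

Let $\alpha^*$ be the string of winners at the bits of $\alpha$. Let $A_1$ be the first $a$ whose stop lottery has winner $1$, or $h$ if there is none. In decreasing order of rank, the possible terms are the penalties for $\alpha_1$, the first bonus, the penalties for $\alpha_2$, the second bonus, and so on. The odds for the first criterion are therefore at least $2^R$ if $\alpha$ and $\alpha^*$ agree in their first $A_1$ symbols, and at most $2^{-R}$ otherwise. The second criterion behaves likewise, with $\beta^*$ and $A_2$.

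The probability that any label in the batch disagrees with the sign of its score is then at most $2^{L+1-R}\le1/R$. Thus, outside an event of probability $73L/R\le\gamma$, the batch contains a hit exactly when some pair in $I$ matches both hidden prefixes.

Unconditionally, $\alpha^*,\beta^*,A_1,A_2$ are independent, the strings are uniform, and $A_1,A_2$ have law $\pi$. The matching event therefore has probability $V(I)$. $\square$

### 2.5 Completing the Proof

*Proof of Theorem 1.* We may take $\varepsilon$ rational. Apply Lemma 2, and put

$$\Lambda=\lceil h^2/\varepsilon\rceil,\qquad Z=\sum_{a=1}^h\Lambda^a,\qquad\pi_a=\Lambda^a/Z,\qquad\omega=\Lambda^{h+1}/Z^2\le1.$$

Then

$$\frac{V(I)}\omega=\sum_{a,b}\Lambda^{a+b-h-1}\frac{N_{a,b}(I)}{Q^{a+b}}.$$

We split the sum into three parts.

- The terms with $a+b=h+1$ sum to $C(I)/Q^{h+1}$.
- The terms with $a+b<h+1$ sum to at most $h^2/\Lambda\le\varepsilon$, because $N_{a,b}\le Q^{a+b}$.
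- For $Q$ large enough, the terms with $a+b>h+1$ sum to at most $h^2D\Lambda/Q\le\varepsilon$, because $N_{a,b}\le DQ^{h+1}$.

Apply Proposition 1 with $\gamma=\varepsilon\omega Q^{-2h}$. Set $p=\omega\Gamma/Q^{h+1}$, which is at least the constant $\omega/2$. Every batch satisfies

$$\frac{C(I)}\Gamma-2\varepsilon\le\frac{\mathrm{PI}(S)}p\le\frac{C(I)}\Gamma+6\varepsilon.$$

Since $|I|\le|S|$, Lemma 2 gives the theorem with $8\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. $\square$

*Proof of Corollary 1.* Run the supposed algorithm on the instance of Theorem 1, built with a sufficiently small error parameter. Evaluate its batch by computing $V$, which takes polynomial time. The values in the satisfiable and unsatisfiable cases are separated by a constant multiple of $p$. This decides 3SAT with bounded error, which implies $\mathrm{NP}=\mathrm{RP}$.

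For the additive statement, take $\varepsilon=1/10$ in Theorem 1. The gap between the two values of $\mathrm{OPT}_M$ then exceeds $p/7\ge c_{1/10}/7$, and the same argument applies. $\square$

**Remark.** The hardness does not come from the difficulty of a single greedy step. It persists when the algorithm is given $V$ and $x^1,\dots,x^n$. Since $V$ is an explicit coverage function, greedy selection on it takes polynomial time. Every nonempty $I$ has $V(I)\ge Q^{-2h}\ge\gamma/\varepsilon$, so $J$ greedy steps give $\mathrm{PI}\ge(1-e^{-J/M}-2\varepsilon)\,\mathrm{OPT}_M$. On these instances, the upper and lower bounds agree up to $O(\varepsilon)$.

## 3 How Imagined Misses Fail to Diversify

### 3.1 The Two Implementations

An exact greedy step conditions on all earlier choices being misses. For each chosen $x$, this multiplies the density of the parameters by $1-\sigma(s(x))$.

Algorithms 1 and 2 of [13] instead add $x$ to the Dirichlet counts of the miss class. This multiplies the density by $\prod_j\theta_{0,j}(x_j)$. POOL-MINLP then maximizes $\mathbb E\,\sigma(s(x))$ under the updated law, while POOL-MAP maximizes $s(x)$ at its mode. We follow the surrounding text of [13] in fitting $\theta_0$ to the observed misses, although the pseudocode prints $y(x)=1$ there. We let POOL-MINLP compute expectations exactly.

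This update resembles the constant liar heuristic [8], whose ability to diversify depends on the surrogate model [9]. In Naïve Bayes, each position is updated separately. All positions can then change letters in step, so that the batch contains only two sequences.

**Theorem 2.** Let $M\ge2$, $p\in(0,1)$ and $\varepsilon>0$. For some length $L$ there is a one-criterion model, obtained from uniform Dirichlet priors, a finite training set and a suitable class prior, with the following properties:

- Both implementations return $0^L,1^L,0^L,\dots$ without meeting a tie, and this batch of size $M$ has $\mathrm{PI}\le p+\varepsilon$.
- $\mathrm{OPT}_M\ge1-(1-p)^M-\varepsilon$.

Consequently, over one-criterion models, the worst-case ratio is exactly $1/M$ for POOL-MINLP and at most $1/M$ for POOL-MAP.

### 3.2 The Example

*Proof.* Fix a large integer $u$, and put $r=4u^4+2$. We first let $n\to\infty$ through multiples of $2^M$. Implied constants may depend on $M$, $p$ and $u$.

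The training set has $2rn+1$ hits and $2n$ misses, with the following counts of the letters $(0,1)$.

| Group | Number of positions | Counts among hits | Counts among misses | $d_j$ |
|---|---|---|---|---|
| 1 | $u^4n$ | $(rn+1,\ rn)$ | $(n,n)$ | $1/r$ |
| 2 | $u^3n$ | $(rn+u^4+1,\ rn-u^4)$ | $(n,n)$ | $1/2$ |

Such a training set exists because its columns can be filled separately. The number $d_j$ is the difference of the hit counts divided by $r$. Choose $z$ with $\mathbb P(\mathcal N(z,1)>0)=p$, and choose $\rho$ so that $\mathbb E\,s(0^L)=zu^2/\sqrt2+o(1)$.

**The choices of POOL-MAP.** At any step, let $\Delta_j$ be the number of earlier choices with letter $0$ at position $j$, minus the number with letter $1$. The posterior mode is proportional to the counts. At the mode, letter $0$ therefore has score advantage

$$\frac{d_j-\Delta_j}n+O(n^{-2}). \tag{6}$$

For large $n$, this is positive when $\Delta_j=0$ and negative when $\Delta_j=1$. Hence POOL-MAP alternates between $0^L$ and $1^L$.

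**The choices of POOL-MINLP.** Write $W_j(k)=\ln\theta_{1,j}(k)-\ln\theta_{0,j}(k)$, and let $\psi$ be the digamma function. For $X\sim\mathrm{Beta}(a,b)$, the $i$th cumulant of $\ln X$ is $\psi^{(i-1)}(a)-\psi^{(i-1)}(a+b)$. Also $\mathrm{Cov}(\ln X,\ln(1-X))=-\psi'(a+b)$.

Put $v=(1+1/r)/2$. The expansions of $\psi$ and its derivatives give, after any number of imagined misses up to $M$,

$$\begin{aligned}
\mathbb EW_j(k)&=O(n^{-1}),&\mathrm{Var}\,W_j(k)&=v/n+O(n^{-2}),\\
\mathbb EW_j(k)^4&=O(n^{-2}),&\mathrm{Cov}(W_j(0),W_j(1))&=-v/n+O(n^{-2}).
\end{aligned}\tag{7}$$

They also show that $\mathbb EW_j(0)-\mathbb EW_j(1)$ has the expansion (6).

Fix all letters except the $j$th, and let $Y$ be the score without position $j$. It is independent of $W_j$. Its mean and variance are bounded uniformly in $n$ and in the letters, so $\mathbb E\sigma'(Y)$ is bounded below by a positive constant. Taylor's theorem and (7) give

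$$\mathbb E\sigma(Y+W_j(0))-\mathbb E\sigma(Y+W_j(1))=\mathbb E\sigma'(Y)\,\frac{d_j-\Delta_j}n+O(n^{-3/2}).$$

For large $n$, the sign is that of $d_j-\Delta_j$, whatever the other letters are. Thus POOL-MINLP makes the same choices as POOL-MAP.

**The values of the batches.** Define a comparison batch $x^1,\dots,x^M$. All its sequences have letter $0$ on group 2. On group 1, its columns run through all $2^M$ patterns equally often. Any two of its sequences then agree on exactly half of group 1.

Under the posterior given the training set, (7) and Lyapunov's theorem show that the scores of $0^L,1^L,x^1,\dots,x^M$ converge jointly to a Gaussian vector as $n\to\infty$. In this limit:

- Every score has variance $v(u^4+u^3)$.
- The scores of distinct $x^i$ have covariance $vu^3$.
- The mean for each $x^i$ is below that for $0^L$ by $u^4/(2r)\le1/8$.
- The mean for $1^L$ is below that for $0^L$ by at least $u^3/2$.

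Divide the scores by $u^2/\sqrt2$ and let $u\to\infty$. The score of $0^L$ tends to $\mathcal N(z,1)$, and that of $1^L$ tends to $-\infty$. The comparison scores tend to independent $\mathcal N(z,1)$ variables. Since the scale diverges, $\sigma$ becomes the indicator of a positive score. Hence

$$\mathrm{PI}(S)=1-\mathbb E\prod_{x\in S}\big(1-\sigma(s(x))\big)$$

tends to $p$ for the alternating batch and to $1-(1-p)^M$ for the comparison batch. Taking $u$ and then $n$ large proves both properties.

Letting $p\to0$ with $\varepsilon=p^2$ shows that both worst-case ratios are at most $1/M$. Conversely, the first choice of POOL-MINLP maximizes the probability of a single hit. By the union bound, that probability is at least $\mathrm{OPT}_M/M$. $\square$

**Remark.** Since there are no ties, the sample-average version of POOL-MINLP returns the same batch with probability tending to one as its sample size grows.

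Forbidding repeats does not help. Because $d_j$ is not an integer, every position always has a strictly preferred letter. A sequence with $M$ unpreferred letters has $M$ better neighbors, and at least one of them is unused. Each choice therefore has fewer than $M$ unpreferred letters, and the batch alternates outside at most $M^2$ positions. By (7), these positions change the scores by $o(1)$ in probability.

## 4 Scope of the Results

Both theorems concern the worst case as the sequence length grows. They do not measure the performance of POOL on the short peptides tested in [14].

Theorem 1 uses a randomized reduction and two criteria, and its constant $c_\varepsilon$ is very small. It needs no training data, but its priors have very small and very large Dirichlet parameters. It makes no claim for a single criterion, or for posteriors whose parameters are all at least $1$.

Theorem 2 needs no complexity assumption. It is consistent with Theorem 1 of [13], which concerns exact greedy selection. It shows that the guarantee is lost when exact conditioning is replaced by the update of counts.

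## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[3] X. Chen, J. Pach, M. Szegedy, and G. Tardos. Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles. *Random Structures and Algorithms*, 34:11–23, 2009.

[4] Z. Dai and D. Gifford. Constrained submodular optimization for vaccine design. arXiv:2206.08336, 2022.

[5] M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii. Data-driven solution portfolios. arXiv:2412.00717, 2024.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[7] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

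[8] D. Ginsbourger, R. Le Riche, and L. Carraro. Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*, pages 131–162. Springer, 2010.

[9] K. Nagaswetha and R. Pathak. Efficient conditioning: why pseudo observation batch Bayesian optimization works, when it does not. arXiv:2605.18819, 2026.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14(1):265–294, 1978.

[11] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. arXiv:1012.1240, 2010.

[12] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[13] Supporting Information for "Optimal Learning for Discovering and Optimizing Enzymatic Peptide Substrates". Manuscript, November 30, 2016.

[14] L. Tallorin, J. Wang, et al. Discovering de novo peptide substrates for enzymes using machine learning. *Nature Communications*, 9:5253, 2018.

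[15] N. Wycoff. Acquisition for spherical-linear Bayesian optimization on the cube. arXiv:2610.32628, 2026.
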